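# The Information Bottleneck of Chain-of-Thought Is Parallel Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that reasons by chain-of-thought (CoT) writes one token per forward pass, whereas latent CoT writes a $d$-dimensional vector. Recent work showed that this saves about a factor of $d$ in steps on two problems, both of which are XORs. We replace XOR by an arbitrary partial Boolean function $g$, whose input bits are presented through a simple encoding. A transformer that writes $b$ bits per step then needs about as many steps as a randomized algorithm needs rounds to compute $g$ with roughly $b$ queries per round. We prove this for one-layer log-precision transformers, where it is tight up to a constant for every $g$, given enough width. We also prove it, up to polylogarithmic factors, for constant-depth finite-precision transformers of any polynomial width. The known lower bounds are the case $g=\mathrm{XOR}$. The same gap holds for OR and majority, and every speedup between $1$ and $d$ occurs. The proofs rest on a lifting theorem that charges only for written bits and on a switching lemma that preserves rounds.

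## 1 Introduction

Chain-of-thought lets a transformer spend many forward passes on one problem. The passes run one after another, so their number governs the inference time. Latent CoT (Hao et al., 2024) aims to reduce that number by feeding back a hidden vector in place of a token.

**The Information Bottleneck.** The paper *The Information Bottleneck of Chain-of-Thought and How Latent CoT Overcomes It* (Anonymous, n.d.), cited below as [IB], proves two separations for prompts of length $n$ and width $d$. For one layer with logarithmic precision, an XOR of pointer-chasing instances needs $\Omega(n/(d\log n))$ tokens but only $O(n/d^2+1)$ latent steps. For constant depth and constant precision, parity needs $\widetilde\Omega(n)$ tokens but only $O(n/d+\log n)$ latent steps.

**When Does Latent CoT Help?** *For which problems does a wider channel shorten the CoT, and by how much?* The arguments of [IB] leave this open for two reasons. They rely on an XOR lemma and on average sensitivity, which give nothing when the outer XOR is replaced by OR. They also enumerate all transcripts, so the number $b$ of bits per step enters only through the total number of bits written. Such an argument cannot show that a wider channel fails to help.

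We answer the question through query complexity. On encoded inputs, a token is worth about one query, and a latent vector is worth about $d$ queries *made at the same time*.

### 1.1 Our Contributions

Let $R^{\parallel q}(g)$ be the least number of rounds in which a randomized algorithm computes $g$ with $q$ queries per round. Thus $R(g)=R^{\parallel1}(g)$ is the usual randomized query complexity. In the task $g\circ\mathrm{XOR}_k$, each input bit of $g$ is the parity of $k$ prompt bits. In the task $g\circ\mathrm{Lookup}$, it is the parity of a constant number of table entries whose addresses appear in the prompt. The *bandwidth* of a CoT is the number of bits it writes per step. Section 2 gives the definitions.

**Lower Bounds for Every Function and Bandwidth.**

**Theorem 1.1.** *Let $g$ be any nonconstant partial Boolean function on $m$ bits, and fix $\delta>0$. At bandwidth $b$:*

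- *A one-layer log-precision transformer with $md\le n^{1-\delta}$ needs $\Omega\big(R^{\parallel\lceil b/\log n\rceil}(g)\big)$ steps for $g\circ\mathrm{Lookup}$.*
- *A constant-depth finite-precision transformer of polynomial width needs $\widetilde\Omega\big(R^{\parallel b}(g)\big)$ steps for $g\circ\mathrm{XOR}_k$, for a suitable $k=\mathrm{polylog}(n)$.*

So token CoT is bounded below by $R(g)$, and latent CoT by $R^{\parallel d}(g)$. Both bounds allow sampled decoding and error $1/3$.

**Matching Upper Bounds.**

**Theorem 1.2.** *There is a constant $C=C(\delta)$ such that the following hold.*

- *The first bound is attained up to a constant factor for every $g$, provided $d\ge Cm$ and $b\ge C\log n$.*
- *In both models, the optimal numbers of steps for the functions below are as listed. They are exact up to constants for one layer, with $d\ge C$. They are exact up to polylogarithmic factors for finite precision, with $d$ at least a suitable polylogarithm.*

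| Outer function $g$ | Token CoT | Latent CoT of width $d$ |
|---|---|---|
| XOR, OR or majority of $m$ bits | $m$ | $\lceil m/d\rceil$ |
| A chain of $K$ pointers, each stored in $r$ bits, in tables of at least $12Kd$ entries | $Kr$ | $K\lceil r/d\rceil$ |

For XOR, the first row contains the parity bound of [IB]. It also improves the one-layer gap from $d/\log n$ to $\Theta(d)$, and Remark 3.7 recovers the exact parameters of [IB, Theorem 3.1]. The function $\mathrm{OR}\circ\mathrm{XOR}_k$ needs $\widetilde\Omega(n)$ tokens although its average sensitivity is only $n2^{1-m}$. In the second row the speedup is $\min(r,d)$, so width beyond $r$ is of no use.

**Scope.** The theorems concern encoded inputs. Some encoding is necessary, since a single attention head computes a plain OR. We treat the two models of [IB], and prove nothing about several layers at logarithmic precision. In the finite-precision model no upper bound can match for every $g$, because most functions have no polynomial-size circuits.

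### 1.2 Additional Related Works

**Lower Bounds for CoT.** For hard attention, Bavandpour et al. (2025) prove CoT lower bounds, and Barceló et al. (2025) characterize one-layer CoT length by decision-tree rank. Tomlinson et al. (2026) bound CoT length in a model of limited attention bandwidth. Chen et al. (2024) prove width lower bounds for multi-layer decoders. Our reduction from attention to communication follows Sanford et al. (2023) and [IB]. The laconic model and the enumeration of transcripts come from [IB].

**Latent CoT.** Zhu et al. (2025) show how continuous thoughts perform parallel search. Xu & Sato (2025) compare latent thought and CoT through parallel complexity classes, and Zhang (2026) studies looped models with small memory. Our results quantify this parallelism function by function, without complexity assumptions.

**Lifting Theorems.** Lifting turns communication protocols into query algorithms (Raz & McKenzie, 1999; Göös et al., 2017), and it can preserve rounds (de Rezende et al., 2016; Chattopadhyay et al., 2021). These theorems charge for every communicated bit. Token and latent CoT move equally many bits through attention, so that accounting cannot separate them. We borrow the strategy of restoring near-uniformity after each message, but bound the queries by the written bits alone. Parities of randomly addressed table entries also appear in bounded-storage cryptography (Aumann & Rabin, 1999).

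**Switching Lemmas.** Chattopadhyay & Santhanam (2012) proved a nearly linear bound for parity in interactive compression games, which are close to the circuit protocols of Section 4. Our switching lemma builds on multi-switching (Impagliazzo et al., 2012; Håstad, 2014) and on Razborov's encoding (see Beame, 1994). It also uses maximal disjoint families as in Furst et al. (1984), and the certificate argument of Nisan (1991). Its new feature is a bound on rounds that does not grow with the number of queries.

## 2 Preliminary

Throughout, $n$ is the prompt length and is sufficiently large. Logarithms are binary, and tildes hide powers of $\log n$.

**CoT and bandwidth.** In step $t$ the model runs on the prompt followed by $z_1,\dots,z_{t-1}$, and writes a symbol $z_t$. The bandwidth is $b$ if there are at most $2^b$ symbols. The answer is a function of the *transcript* $z=(z_1,\dots,z_T)$.

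Token CoT has a vocabulary $\mathcal V$ of polynomial size, so $b=O(\log n)$. Latent CoT with $p$-bit numbers has $b=O(dp)$. Passing on only some coordinates gives intermediate bandwidths. A randomized model is a distribution over deterministic ones, and it must be correct with probability $2/3$ on each valid input.

**One-layer transformers.** Each position $j$ has an embedding of $d$ fixed-point numbers with $p=O(\log n)$ bits, determined by $j$ and its symbol. Queries, keys and values are linear in the embeddings. A head returns $\sum_j e_jv_j/\sum_j e_j$, where the exponentiated scores $e_j$ and the values $v_j$ are rounded to $p$ bits. The sums are exact, as in the reduction of [IB], and $0/0=0$. The value dimensions of all heads total at most $d$. The next symbol is an arbitrary function of $t$, the current embedding and the head outputs.

**Finite-precision transformers.** We use the model of Li et al. (2024) and [IB], allowing multiple heads. It has constant depth, residual connections, ReLU feed-forward layers and arbitrary position encodings. Numbers have $O(1)$ bits, and every operation is rounded, including each addition in a sum.

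**Definitions of the problems.**

1. **$g\circ\mathrm{XOR}_k$.** The prompt consists of $m$ blocks of $k$ bits. The answer is $g(y)$, where $y_i$ is the parity of block $i$.
2. **$g\circ\mathrm{Lookup}$.** The prompt lists two tables $A,B\in\{0,1\}^N$, then pointers $a_{ij},a'_{ij}\in[N]$ for $i\in[m]$ and $j\in[\kappa]$, then a delimiter. Each entry or pointer is one token, so $n=2N+2\kappa m+1$. The answer is $g(y)$, where
$$y=u(A)\oplus v(B),\qquad u_i(A)=\bigoplus_jA[a_{ij}],\qquad v_i(B)=\bigoplus_jB[a'_{ij}].$$
3. **Chain.** The input consists of $K\ge2$ tables, each with $W=2^\omega$ entries of $r$ bits. Here $\omega\le r$ are powers of two. An entry is split into $\omega$ equal groups, whose parities form its *value* in $\{0,\dots,W-1\}$. Let $i_0=0$, and let $i_j$ be the value of entry $i_{j-1}$ of table $j$. The answer is $i_K\bmod2$.

**Query complexity.** We use the following standard facts (see Buhrman & de Wolf, 2002, for the last two).

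- An algorithm with $R$ rounds and $Q$ queries in total can be run in $R+Q/q$ rounds of $q$ queries. Also $R^{\parallel q}(g)\le tR^{\parallel tq}(g)$.
- Replacing the error $1/3$ by another constant in $(0,1/2)$ changes $R^{\parallel q}$ by a constant factor.
- If some input has $s$ sensitive bits, then $R(g)\ge s/3$.
- A function with both a DNF and a CNF of width $w$ has a decision tree of depth at most $w^2$.

**Readers.** Our constructions implement the following machines. A *$q$-reader* has a state that includes $q$ prompt addresses. In each step it reads the tokens at those addresses and updates its state. A *word* is $O(\log n)$ bits.

## 3 Lifting for One-Layer Transformers

**Theorem 3.1.** *Fix $\delta>0$, let $\kappa=\lceil240/\delta\rceil$, and suppose $md\le n^{1-\delta}$. Let $g$ be nonconstant and put $q=\lceil b/\log n\rceil$. For one-layer transformers of width $d$ and bandwidth $b$, the task $g\circ\mathrm{Lookup}$*

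- *requires $\Omega(R^{\parallel q}(g))$ steps, and*
- *can be solved in $O(R^{\parallel q}(g))$ steps if $d\ge Cm$ and $b\ge C\log n$.*

We prove the lower bound here and give the construction in Appendix A. We use the laconic model of [IB], strengthened by giving the coordinator an input and a perfect memory.

**Definition 3.2 (Laconic protocol).** Alice holds $A$, Bob holds $B$, and Charlie holds the pointers. In step $t\in[T]$, Alice and Bob each send Charlie $s$ bits, determined by their own table and $z_{<t}$. Charlie then broadcasts $z_t\in\{0,1\}^b$, which may depend on everything he has seen.

**Lemma 3.3 (Reduction).** *A deterministic one-layer transformer with $T$ steps and bandwidth $b$ gives a laconic protocol with the same transcript and $s=O(d\log n)$.*

*Proof.* The attention queries in step $t$ are determined by $t$ and $z_{t-1}$, or by the delimiter when $t=1$. Alice and Bob send their contributions to the numerator and denominator of each head. These are at most $2d$ numbers of $O(\log n)$ bits. Charlie knows all other positions and completes the step. ∎

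The next theorem is the main step. The message length $s$ affects the required table size, but not the number of queries.

**Theorem 3.4 (Simulation).** *Let $0<\gamma\le1/2$, $0<\varepsilon<1$ and $\lambda=\kappa\log(1/\gamma)$. Suppose*
$$\lambda\ge20\log(2mT/\varepsilon),\qquad N\ge20\gamma^{-2}\big(T(s+b)+\lambda m\big).\tag{1}$$
*There are distributions $\mu_y$ on the encodings of each $y\in\{0,1\}^m$ with the following property. For every laconic protocol, some randomized algorithm queries $y$ in $2T$ rounds, makes at most $4Tb/\lambda+2$ queries in total, and samples the transcript on $\mu_y$ within total variation distance $\varepsilon$.*

Assume (1), and set
$$\Delta=T(s+b)+m+\lambda,\qquad\theta=\frac{\varepsilon}{16mT},\qquad Q=\frac{2Tb}{\lambda}+1.$$
For nonempty $X\subseteq\{0,1\}^N$ and $S\subseteq[m]$, define the bias
$$\beta_S(X)=\mathbb E_{A\in X}(-1)^{\sum_{i\in S}u_i(A)}.$$

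**Lemma 3.5.** *Fix $X$ of density at least $2^{-\Delta}$ and $S\ne\emptyset$. Over uniform pointers $(a_{ij})_{i\in S,\,j\in[\kappa]}$, we have $\mathbb E\,\beta_S(X)^2\le2\cdot2^{-\lambda|S|}$.*

*Proof.* Expanding the square and averaging over the independent pointers gives
$$\mathbb E\,\beta_S(X)^2=\mathbb E_{A,A'\in X}\big(1-2\,\mathrm{dist}(A,A')/N\big)^{\kappa|S|},$$
where dist is Hamming distance. By Hoeffding's inequality and the density of $X$, the base exceeds $\gamma$ in absolute value with probability at most $2^{\Delta+1}e^{-\gamma^2N/2}$. By (1), this is at most $2^{-\lambda m}$. The remaining pairs contribute at most $\gamma^{\kappa|S|}=2^{-\lambda|S|}$. ∎

**The augmented protocol.** For the analysis, we add announcements that do not affect the original messages or broadcasts. Let $X$ be the set of tables consistent with everything Alice has said. Let $J_A$ be the set of indices she has announced, initially empty.

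After each of her messages, she repeats the following for as long as possible. She takes the first nonempty $S\subseteq[m]\setminus J_A$ with $|\beta_S(X)|>\theta^{|S|}$, announces $u_S(A)$, and updates $X$ and $J_A$. The choice of $S$ is determined by the pointers and the history, so only the announced values shrink $X$.

A message together with the announcements after it is a *move*. Bob does the same with $v$, a set $Y$ and indices $J_B$. In each step Alice moves first.

**Lemma 3.6 (Few announcements).** *Let $A$ and the pointers be uniform and independent. With probability at least $1-3\cdot2^{-\lambda/2}$, Alice ends with $|J_A|\le Q$ for every possible sequence $z$ of broadcasts.*

*Proof.* Once $z$ is fixed, Alice's moves depend only on $A$ and the pointers. For fixed pointers she reveals at most $Ts+m$ bits, so her final sets $X$ partition the cube into at most $2^{Ts+m}$ parts. There are $2^{Tb}$ choices of $z$. Hence the probability that some $z$ leads to a set of density below $2^{-\Delta}$ is at most $2^{Tb+Ts+m-\Delta}=2^{-\lambda}$.

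A *plan* is a sequence $(t_1,S_1),(t_2,S_2),\dots$ of nondecreasing step numbers and disjoint nonempty subsets of $[m]$. Its size is $\nu=\sum_j|S_j|$. There are at most $(2mT)^\nu$ plans of size $\nu$, since we can list each index with its step number and an end-of-set flag.

Fix $z$ and a plan. Let $X_j$ consist of the tables that agree with $A$ on the first $t_j$ messages and on $u_i$ for all $i\in S_1\cup\dots\cup S_{j-1}$. Call the plan *realized* if every $X_j$ has density at least $2^{-\Delta}$ and satisfies $|\beta_{S_j}(X_j)|>\theta^{|S_j|}$.

Expose $A$, then the pointers of $S_1$, then those of $S_2$, and so on. The set $X_j$ is determined before the pointers of $S_j$ are exposed. By Lemma 3.5 and Markov's inequality, the plan is realized with probability at most $(2^{1-\lambda}\theta^{-2})^\nu$.

Condition (1) gives $4mT\theta^{-2}\le2^{\lambda/2}$. So the probability that some plan of size above $Q$ is realized for some $z$ is at most
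$$2^{Tb}\sum_{\nu>Q}2^{-\lambda\nu/2}\le2\cdot2^{-\lambda/2}.$$
Whenever her sets have density at least $2^{-\Delta}$, Alice's actual announcements form a realized plan of size $|J_A|$. The lemma follows. ∎

*Proof of Theorem 3.4.* Let $I$ be the event that the linear forms $u_1,\dots,u_m$ are independent over $\mathbb F_2$, and so are $v_1,\dots,v_m$. Forms that sum to zero have bias $1$ on the full cube. Lemma 3.5 therefore gives
$$\Pr[\neg I]\le4\sum_{S\ne\emptyset}2^{-\lambda|S|}\le8m2^{-\lambda}\le1/2.$$
To sample $\mu_y$, draw uniform pointers conditioned on $I$, and then draw $(A,B)$ uniformly subject to $u(A)\oplus v(B)=y$.

Given the pointers, each table alone is uniform, because $u$ and $v$ are surjective. Conditioning on $I$ at most doubles probabilities. Applying Lemma 3.6 to both players, we see that under $\mu_y$ one of $|J_A|,|J_B|$ exceeds $Q$ with probability at most $12\cdot2^{-\lambda/2}\le\varepsilon/2$.

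The algorithm draws the pointers, whose law does not depend on $y$, and generates the moves in order. Before a move of Alice, it queries the unknown bits of $y$ in $J_B$, all in one round. It then draws a fresh uniform table from
$$X^*=\{A\in X:\ u_i(A)=y_i\oplus v_i\text{ for all }i\in J_B\},$$
where the $v_i$ are the values Bob announced, and makes her move with that table. Bob's moves are symmetric. Charlie's broadcasts are computed from the pointers and messages. The algorithm aborts if $|J_A|$ or $|J_B|$ exceeds $Q$, so it uses $2T$ rounds and at most $2Q$ queries.

It remains to compare one simulated move with a real one. Given the pointers and the history, the real pair $(A,B)$ is uniform on the pairs in $X\times Y$ that encode $y$. So $A\in X$ has probability proportional to
$$\Pr_{B\in Y}[v(B)=y\oplus u(A)].\tag{2}$$

At this time every nonempty $S$ disjoint from $J_B$ has bias at most $\theta^{|S|}$ in absolute value on $Y$. This holds initially by $I$, and later because Bob's last move has ended. By Fourier inversion, the bits of $v(B)$ outside $J_B$ take each value with probability $(1\pm\eta)2^{-(m-|J_B|)}$, where $\eta=(1+\theta)^m-1\le2m\theta$.

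Thus (2) vanishes outside $X^*$ and is constant on $X^*$ up to a factor $1\pm\eta$. The real and simulated moves differ by at most $2\eta$ in total variation. Coupling all $2T$ moves costs at most $4T\eta\le\varepsilon/2$, and aborting costs at most another $\varepsilon/2$. ∎

*Proof of Theorem 3.1, lower bound.* We may assume $T\le m$, since $R^{\parallel q}(g)\le m$. Take $\varepsilon=1/12$ and $\gamma=n^{-\delta/4}$. Then $\lambda\ge60\log n$, $N=\Theta(n)$ and $T(s+b)+\lambda m=O(n^{1-\delta}\log n)$, so (1) holds.

Sample the model's randomness and apply Lemma 3.3 and Theorem 3.4. Since $\mu_y$ does not depend on the protocol, this computes $g$ with error at most $5/12$. It uses $2T$ rounds and $O(Tq)$ queries, so $R^{\parallel q}(g)=O(T)$. ∎

**Remark 3.7 (Shorter prompts).** Take instead $\gamma=1/2$, $\kappa=\lceil60\log N\rceil$ and $m=\lfloor cN/(d\log N)\rfloor$ for a small constant $c$. Condition (1) again holds for $T\le m$. For XOR, OR and majority, token CoT therefore needs $\Omega(m)=\Omega(n/(d\log n))$ steps. By Lemma A.1, latent CoT follows the $2\kappa m$ pointers $\Theta(d)$ at a time and finishes in $O(n/d^2+1)$ steps. This recovers [IB, Theorem 3.1].

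**Remark 3.8 (Small vocabularies).** With a small vocabulary, the one-layer gap can far exceed $d$. Let $g$ be the XOR of three bits, take $\kappa$ as in Theorem 3.1, and write the pointers in binary. Latent CoT of constant width takes $O(\log n)$ steps by Lemma A.1. For token CoT, Alice and Bob can answer for every possible previous token, which gives a protocol with $b=0$ and $s=O(|\mathcal V|d\log n)$. The proof of Theorem 3.4 samples Charlie's whole view, and hence the answer, here with only two queries. That is impossible, so (1) fails and $T|\mathcal V|d>n^{1-\delta}$.

## 4 Lifting for Multi-Layer Finite-Precision Transformers

**Theorem 4.1.** *Fix the depth, the precision and a polynomial bound on the width and vocabulary. There is a constant $c$ such that, for $k\ge\log^cn$, a transformer of bandwidth $b$ needs at least $R^{\parallel b}(g)/\log^cn$ steps for $g\circ\mathrm{XOR}_k$.*

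We derive this from a statement about arbitrary prompts: after a random restriction, the entire CoT can be computed with few rounds of queries. The statement holds even if the weights change arbitrarily with the transcript.

**Definition 4.2 (Circuit protocol).** For each $t\in[T]$ and each history $z_{<t}$, there is a circuit that computes $z_t\in\{0,1\}^b$ from the prompt $x$. It has depth at most $h$ and at most $M$ AND and OR gates of unbounded fan-in. Negations are free.

Li et al. (2024, proof of Theorem 3.1) show that, at constant precision, summation with rounding after each addition has polynomial-size constant-depth circuits. Every other arithmetic operation involves $O(1)$ bits, and an argmax is computed from pairwise comparisons. So a finite-precision transformer gives a circuit protocol with $h=O(1)$ and $M=\mathrm{poly}(n+T)$. Sampled decoding gives a distribution over such protocols, because sampling is an argmax after adding independent Gumbel noise to the log-probabilities.

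A *$\xi$-random restriction* leaves each variable free with probability $\xi$, independently, and otherwise gives it a uniform value.

**Theorem 4.3.** *Fix a circuit protocol and $0<\varepsilon<1$. Put*
$$\ell=\lceil\log(2TM)\rceil,\qquad w=\ell^h,\qquad\xi=\frac{2^{-h-1}}{192w^2},\qquad Q=Tb+\lceil\log(2h/\varepsilon)\rceil.$$
*With probability at least $1-\varepsilon$ over a $\xi^h$-random restriction $\rho$, some deterministic algorithm computes the transcript on every $x$ extending $\rho$. It uses at most $T(h\ell w+w^2)$ rounds and $hQ+Tbw^2$ queries.*

A union bound over transcripts needs a failure probability of about $2^{-Tb}$. Multi-switching achieves this with about $Tb$ sequential queries, which loses the distinction between steps and bandwidth. The next lemma makes those queries in parallel.

**Lemma 4.4 (Parallel switching).** *Let $\mathcal F_1,\dots,\mathcal F_T$ be families of at most $M$ DNFs of width at most $w$. Let $\ell\ge\log(2TM)$ be an integer and $\xi\le1/2$. There is a deterministic procedure that knows a restriction $\rho$ and queries an input $x$ extending it. It runs in $T$ phases of $\ell w$ rounds, and phase $t$ uses only $\mathcal F_1,\dots,\mathcal F_t$. Moreover:*

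1. *After phase $t$, each $F\in\mathcal F_t$ equals a CNF of width at most $\ell w$ on the subcube fixed by $\rho$ and the answers.*
2. *For $\xi$-random $\rho$ and $\nu\ge1$, the probability that some $x$ causes exactly $\nu$ queries in total is at most $(192\xi w^2)^\nu$.*

*Proof.* Order the terms of each DNF, and delete contradictory terms. For a set $J$ of variables, let $F^J$ consist of the terms of $F$ that contain no variable of $J$.

A *trail* of $F^J$ at a restriction $\alpha$ is a sequence of triples $(C_j,Y_j,\pi_j)$ such that:

- $C_j$ is the first term of $F^J$ not falsified by $\alpha\pi_1\cdots\pi_{j-1}$;
- $Y_j$ is the set of variables of $C_j$ left free by that restriction, and is nonempty;
- $\pi_j$ is an assignment to $Y_j$.

The trail is *long* if $\sum_j|Y_j|\ge\ell$. Trails are the paths in the usual decision tree that queries one surviving term at a time. So if no trail is long, $F^J|_\alpha$ has a decision tree of depth less than $\ell$.

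*The procedure.* A round of phase $t$ starts with $J=\emptyset$ and with the restriction $\alpha$ given by $\rho$ and all earlier answers. While some $F\in\mathcal F_t$ has a long trail of $F^J$ at $\alpha$, take the first such trail and add all its sets $Y_j$ to $J$. This involves no queries. When no long trail remains, query all of $J$ at once.

*Part 1.* Let $x'$ lie in the subcube reached after phase $t$, with $F(x')=0$. A *sensitive block* is a set of free variables whose flip makes $F$ true. Suppose $x'$ has $\ell$ disjoint sensitive blocks, and choose for each a term that its flip satisfies.

These terms contain at most $\ell w$ variables, and at least one of them is still free. The $\ell w$ rounds of the phase query disjoint sets. So in some round the queried set $J$ avoids all the chosen terms. Let $\alpha$ be the restriction at the start of that round. Then $F^J|_\alpha$ is false at $x'$ and true after each of the $\ell$ flips. Every decision tree for it must query each block on input $x'$, so its depth is at least $\ell$. This contradicts the absence of long trails when $J$ was queried.

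Now take a maximal disjoint family of minimal sensitive blocks at $x'$. It has fewer than $\ell$ members. Each has size at most $w$, since it suffices to flip variables of one term. By maximality, fixing their union as in $x'$ forces $F=0$. Every zero of $F$ thus has a certificate of size at most $\ell w$, which gives the CNF.

*Part 2.* For each $\rho$ in the event, choose a run with exactly $\nu$ queries. The sets $Y_j$ of all its trails are disjoint and cover $\nu$ free variables of $\rho$. Let $\sigma$ assign each $Y_j$ so as to satisfy the literals of $C_j$ on it. We encode $\rho$ by $\rho\sigma$ and the following advice.

- For each of the $\nu$ variables in order, record its position in $C_j$, its value under $\pi_j$ and its value in $x$. Also record whether it ends a trail, ends only a set $Y_j$, or ends neither. This gives at most $12w$ choices per variable.
- For each trail, record its phase, round and DNF. There are at most $\nu/\ell$ trails, giving at most $(T\ell wM)^{\nu/\ell}\le(4w)^\nu$ choices in total.

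The decoder starts from $\rho\sigma$ and recovers the sets $Y_j$ in order. When it seeks $C_j$, it knows $F$ and the current $J$. Its working restriction uses the values of $x$ on variables from earlier rounds, and $\pi_1,\dots,\pi_{j-1}$ on the current trail. It still has the values of $\sigma$ on all sets not yet recovered.

Outside $J$, this restriction extends $\alpha\pi_1\cdots\pi_{j-1}$. So all terms of $F^J$ before $C_j$ are falsified, while $C_j$ is satisfied. This identifies $C_j$, and the advice identifies $Y_j$ and its later values. After freeing all $\nu$ variables, the decoder has $\rho$.

The encoding is therefore injective. Since $\Pr[\rho]=(2\xi/(1-\xi))^\nu\Pr[\rho\sigma]\le(4\xi)^\nu\Pr[\rho\sigma]$, the event has probability at most $(4\xi\cdot48w^2)^\nu$. ∎

*Proof of Theorem 4.3.* Write $\rho=\rho_1\cdots\rho_h$, where $\rho_j$ is $\xi$-random on the variables left free by $\rho_{<j}$. We run $h$ copies of the procedure, called *levels*. Level $j$ uses $\rho_j$ and width $\ell^{j-1}$. Its restriction $\alpha$ includes only its own answers, so different levels may query the same variable.

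To compute $z_t$, take the circuit for the known history $z_{<t}$ and run phase $t$ of levels $1,\dots,h$ in turn. We maintain this invariant: after level $j$, every gate of depth at most $j$ has both a DNF and a CNF of width at most $\ell^j$. They are valid on the subcube fixed by $\rho_{\le j}$ and the answers of levels $1,\dots,j$.

The invariant holds for literals at $j=0$. Given it for $j-1$, each OR gate of depth $j$ has a DNF of width $\ell^{j-1}$, and so does the negation of each AND gate. Substitute $\rho_{<j}$ into these DNFs and give them to level $j$ as $\mathcal F_t$. Part 1 of Lemma 4.4 supplies the other representation. We choose it by a fixed rule, using no information from higher levels.

After level $h$, each of the $b$ outputs has a decision tree of depth $w^2$ on the current subcube. Evaluating these trees in parallel gives $z_t$. This proves the bound on rounds. It remains to show that each level makes fewer than $Q$ queries.

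The levels can be run on the circuits prescribed by any string $z\in\{0,1\}^{Tb}$, whether or not it is the true transcript. Call level $j$ *good* if it makes fewer than $Q$ queries for every $z$ and every $x$ extending $\rho_{\le j}$.

Fix $\rho_{<j}$ for which the lower levels are good. The families given to level $j$ are determined by $z$ and the answers of the lower levels. So there are at most $2^{Tb+(j-1)Q}\le2^{hQ}$ possible sequences of families, all fixed before $\rho_j$ is drawn. By Part 2 of Lemma 4.4, level $j$ fails to be good with probability at most
$$2^{hQ}\sum_{\nu\ge Q}2^{-(h+1)\nu}\le2\cdot2^{-Q}\le\varepsilon/h.$$
Summing over the levels completes the proof. ∎

*Proof of Theorem 4.1.* Assume $T\le m$ and take $\varepsilon=1/24$. Then $\ell$, $w$ and $\xi^{-h}$ are polylogarithmic in $n$. For large $c$, the restriction leaves a free variable in every block, except with probability $me^{-k\xi^h}\le\varepsilon$.

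Draw $\rho$ and the model's randomness independently. Abort if some block has no free variable or if the conclusion of Theorem 4.3 fails. Otherwise keep the first free variable of each block and set the other free variables to zero. Define the kept variable of block $i$ so that the block has parity $y_i$.

This defines an encoding $x$ of $y$ that depends only on $\rho$ and $y$. A query to $x$ costs at most one query to $y$. The algorithm of Theorem 4.3 therefore computes $g$ with error at most $1/3+2\varepsilon=5/12$. It uses $\widetilde O(T)$ rounds and $\widetilde O(Tb)$ queries, so $R^{\parallel b}(g)=\widetilde O(T)$. ∎

Theorems 3.1 and 4.1 give Theorem 1.1 and the first part of Theorem 1.2.

## 5 Tight Bounds for Concrete Problems

We now prove the table in Theorem 1.2. XOR, OR and majority each have an input with at least $m/2$ sensitive bits, so they satisfy $R^{\parallel q}=\Theta(\lceil m/q\rceil)$. The bound for Chain follows from a standard hybrid argument.

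**Lemma 5.1.** *If $Kq\le W/12$, then $R^{\parallel q}(\mathrm{Chain})=\Theta(K\lceil r/q\rceil)$.*

*Proof.* Following the path gives the upper bound.

For the first lower bound, give entry $0$ of every table the value $0$, and give all other entries the value $1$. Each bit of entry $0$ in the first $K-1$ tables is sensitive. Hence $\Omega(Kr/q)$ rounds are needed.

For the second, choose $i_1,\dots,i_K$ uniformly and independently. Write a fixed encoding of $i_j$ in entry $i_{j-1}$ of table $j$, and zeros elsewhere. Given an algorithm with fewer than $K$ rounds, consider a modified run that answers round $j$ as if all tables after table $j$ were zero.

The queries in round $j$ of this run are independent of $i_j,\dots,i_K$. Each therefore hits the path in a later table with probability at most $1/W$. If none does, the modified and real runs agree. The modified output is independent of $i_K$, so the algorithm succeeds with probability at most $1/2+Kq/W<2/3$. Hence $K$ rounds are needed. ∎

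*Proof of Theorem 1.2, second part.* The lower bounds follow from Theorem 1.1 and these query bounds.

For one layer, a reader decodes $q$ bits of $y$ in two steps, first reading their pointers and then the table entries. Apart from the addresses it keeps $O(1)$ words. These are counters and, for Chain, the current pointer and the running group parities. It takes $O(\lceil m/q\rceil)$ steps in the first row and $O(K\lceil r/q\rceil)$ steps in the second. Apply Lemma A.1 with $q=1$ for tokens and $q=\Theta(d)$ for latent CoT.

For finite precision, take $k$ and $q$ to be powers of two, so that addresses are concatenations of indices. The reader has $q$ lanes of $O(\log n)$ bits. Each lane decodes one bit of $y$ in $k$ steps, and adds it to a counter or, for Chain, to the appropriate group parity. The lanes are merged pairwise in $\log q$ steps, either at the end or after each entry of the chain.

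Each update consists of additions, comparisons and selections on words. It has constant depth and polylogarithmically many gates per lane. Apply Lemma B.1 with $q=1$ for tokens and $q=d/\mathrm{polylog}(n)$ for latent CoT. ∎

## References

Anonymous. The information bottleneck of chain-of-thought and how latent CoT overcomes it. Manuscript under review, n.d. Cited as [IB].

Y. Aumann and M. O. Rabin. Information theoretically secure communication in the limited storage space model. *CRYPTO*, 1999.

P. Barceló, A. Kozachinskiy, and T. Steifer. Ehrenfeucht-Haussler rank and chain of thought. *ICML*, 2025.

A. A. Bavandpour, X. Huang, M. Rofin, and M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*, 2025.

P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 2002.

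A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. *SIAM Journal on Computing*, 2021.

A. Chattopadhyay and R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. *FOCS*, 2012.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

S. F. de Rezende, J. Nordström, and M. Vinyals. How limited interaction hinders real communication (and what it means for proof and circuit complexity). *FOCS*, 2016.

M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 1984.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

S. Hao, S. Sukhbaatar, D. Su, X. Li, Z. Hu, J. Weston, and Y. Tian. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

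J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 2014.

R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012.

Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. arXiv:2402.12875, 2024.

N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 1991.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

K. Tomlinson, T. Schnabel, A. Swaminathan, and J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.

K. Xu and I. Sato. A formal comparison between chain-of-thought and latent thought. arXiv:2509.25239, 2025.

H. Zhang. Chain-of-thought and compressed looped transformers: a memory-budget separation. arXiv:2605.30757, 2026.

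H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, and Y. Tian. Reasoning by superposition: a theoretical perspective on chain of continuous thought. arXiv:2505.12514, 2025.

## A Missing Proof from Section 3

**Lemma A.1.** *A $q$-reader with $T\le\mathrm{poly}(n)$ steps and a state of $S\ge q$ words can be run by a one-layer transformer in $T+1$ steps, with width $O(S)$ and bandwidth $O(S\log n)$. If $S=O(1)$, token CoT suffices. With width $O(ST)$ and the same bandwidth, the update may also depend on all earlier states.*

*Proof.* The first step writes the initial state, and each later step writes the updated one. Store $a^2$ beside each address $a$, and put $(1,j,j^2)$ in the encoding of position $j$. The score $-p(j-a)^2$ is then an inner product of a query and a key of constant dimension. Its exponential rounds to $1$ when $j=a$ and to $0$ otherwise. So one head per address retrieves the required token, and the output function performs the update.

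When $S=O(1)$ there are polynomially many states, which we add to the vocabulary. To retrieve earlier states, add one head for each CoT position, with that position as its fixed address and the state as its value. ∎

*Proof of Theorem 3.1, upper bound.* Let $q'=\min(m,\lfloor b/(C\log n)\rfloor)$. Take an optimal algorithm with $q'$ queries per round. Its number of rounds $R$ satisfies $R=O(R^{\parallel q}(g))$ and $R\le\lceil m/q'\rceil$.

Fix its random coins. A reader performs one round in two steps, by reading $2\kappa q'$ pointers and then the entries they address. It records the answers in its next state, so the earlier states determine the next queries. Its state has $O(\kappa q')$ words.

For large $C$, Lemma A.1 gives a transformer with $2R+1$ steps, bandwidth at most $b$ and width $O(\kappa q'R)\le Cm$. Drawing the coins at random gives the required randomized model. ∎

## B The Finite-Precision Construction

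**Lemma B.1.** *Consider a $q$-reader for binary prompts with $T\le\mathrm{poly}(n)$ steps and a state of $S\ge q\log n$ bits. Suppose its update is a constant-depth circuit with $Z$ gates. Then a constant-depth finite-precision transformer runs it in $T$ steps, with width $O(S+Z)$ and bandwidth $O(S)$. If $S=O(\log n)$, token CoT suffices.*

*Proof.* Use fixed-point numbers with three integer and three fractional bits. The largest is $U=63/8$, and $e^{-U}$ rounds to $0$. Store the state bits and the binary position indices together with their complements. The encoding of the last prompt position supplies the initial state.

The first layer has one head per address, following the addressing idea of Li et al. (2024). For address $a$ and position $j$, the score is
$$\sum_i\big(-Ua_i(1-j_i)-U(1-a_i)j_i\big),$$
where $a_i$ and $j_i$ are binary digits. Each product is a query coordinate times a key coordinate, and equals $0$ or $-U$. The rounded sum is $0$ if $j=a$ and $-U$ otherwise. So the head copies exactly the addressed bit into a fresh coordinate. At earlier prompt positions all scores are $0$, so no division by zero occurs. All later attention layers have zero weight matrices.

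Write the update circuit with NOR gates, and give each gate a fresh coordinate. A NOR of bits $c_i$ equals $\mathrm{relu}(1-\sum_ic_i)$. Saturation does not change this value, because the summands have one sign and the bias is added last. So constantly many feed-forward layers evaluate the circuit.

A final layer clears every coordinate $c$ by adding $-\mathrm{relu}(c)$, and writes the new state and its complement in the state coordinates. This vector is the next latent symbol.

If $S=O(\log n)$, add one token for each state. Give it the logit $-U$ times the number of bits in which it differs from the new state. Give the two prompt tokens the logit $-U$, using the sum of a state bit and its complement. After rounding, the correct token has probability $1$. ∎
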